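# Gibbs Samplers for Ranking Scores Inference Converge at the Rate of MM Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference of ranking scores under the Bradley–Terry, Luce and Plackett–Luce models rests on two algorithms. An MM algorithm finds the posterior mode, and the Gibbs sampler of Caron and Doucet provides credible intervals and probabilities of rankings. Convergence rates are known for the first. The second is harder to analyze, because the posterior is not strongly log-concave and, for sparse data, is far from Gaussian.

We prove that the two algorithms converge at the same rate. Suppose that the posterior mode has bounded entries, as assumed in the analysis of the MM algorithm by Vojnovic, Yun and Zhou, and that comparison sets have bounded size. For a Gamma prior with shape $\alpha\ge2$, the two relaxation times agree within a factor $1+O(\alpha^{-1/2})$. This holds for every number of items, every comparison graph and all comparison counts. The same equivalence holds between the rescaled sampler and the accelerated MM algorithm. We also determine the order of the samplers' relaxation times for $1\le\alpha<2$, and show that starting the basic sampler from equal scores costs only a logarithmic factor. The main step is a dimension-free Poincaré inequality, which also shows that the Laplace approximation gives the posterior variance of every linear function of the log-scores within the same factor.

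## 1. Introduction

Scores estimated from comparisons are used to rank players, products and machine learning models. A typical dataset has many items, most of which take part in few comparisons. A point estimate is then of limited use without a measure of its uncertainty, such as the probability that one item is better than another.

In the Bayesian framework, such quantities are computed by sampling from the posterior. A standard method is the Gibbs sampler of Caron and Doucet (2012). One of its iterations is an MM iteration in which counts are replaced by Gamma random variables, so the two algorithms have the same cost per iteration. We determine how many iterations the sampler needs, and how much is gained by rescaling the scores after each one.

**Related work.** The MM algorithm goes back to Zermelo (1929). Hunter (2004) extended it to generalized Bradley–Terry models, and Caron and Doucet (2012) to maximum a posteriori (MAP) estimation with a $\mathrm{Gamma}(\alpha,\beta)$ prior.

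Our starting point is Vojnovic, Yun and Zhou (2023). Let $d(M)$ and $a(M)$ be the maximum degree and the algebraic connectivity of the comparison graph. For a bounded MAP estimate, they bounded the convergence time by $O((1+d(M)/\beta)\log(1/\epsilon))$, and showed that a rescaling step replaces $\beta$ by the larger of $\beta$ and $a(M)$. They noted that this step resembles a random rescaling recommended by Caron and Doucet for the sampler. Qu et al. (2025) obtained global and sharp asymptotic rates through Sinkhorn's algorithm, and Han, Lu and Xu (2026) analyzed a wider family of iterations. Fang et al. (2026) survey the area. These results concern optimization. We know of no quantitative convergence bound for either version of the sampler.

Sahu and Roberts (1999) proved that EM algorithms and Gibbs samplers have equal rates for Gaussian targets, and this equality is widely used as a heuristic for other targets. Papaspiliopoulos, Roberts and Zanella (2020) quantified the effect of removing a slow global direction in Gaussian crossed effects models. Beyond the Gaussian case, Ascolani, Lavenant and Zanella (2026) and Ascolani and Zanella (2025) proved linear rates under strong log-concavity, and Lee and Zhang (2024) gave polynomial bounds for several regression models. Wang, Chen and Chewi (2026) proved Poincaré inequalities for localized posteriors when the sample size greatly exceeds the dimension. In our setting strong log-concavity fails, and the sample size may be proportional to the dimension.

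Our proof combines the $L^2$ method of Hörmander and Helffer–Sjöstrand, in the form used by Cordero-Erausquin, Fradelizi and Maurey (2004), with the Lyapunov method of Bakry et al. (2008). The idea that a degenerate conductance is harmless if it does not stay small for long appears in Mourrat and Otto (2016). Our passage from a Poincaré inequality to a spectral gap parallels the Gaussian-noise result of Chen et al. (2022). The new ingredient is a Lyapunov function built from the Green's function of the comparison graph, whose drift controls its gradient with constants that do not depend on the graph.

**Summary of our contributions.** Let $T^{\mathrm{GS}}$ and $T^{\mathrm{MM}}$ be the relaxation times of the Gibbs sampler and the MM algorithm, and let the subscript Acc denote their rescaled versions. For $\alpha\ge2$ we prove
$$
\left|\log\frac{T^{\mathrm{GS}}}{T^{\mathrm{MM}}}\right|=O(\alpha^{-1/2}),
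\qquad
\left|\log\frac{T^{\mathrm{GS}}_{\mathrm{Acc}}}{T^{\mathrm{MM}}_{\mathrm{Acc}}}\right|=O(\alpha^{-1/2}).
$$
The constants depend only on bounds for the MAP estimate and the size of comparison sets. Nothing is assumed about how the outcomes were generated. This establishes the Sahu–Roberts principle for these models in arbitrary dimension.

For every $\alpha\ge1$, we obtain
$$
T^{\mathrm{GS}}=O\!\left(1+\frac{d(M)}{\alpha}\right),
\qquad
T^{\mathrm{GS}}_{\mathrm{Acc}}=O\!\left(\frac{d(M)+\alpha}{a(M)+\alpha}\right),
$$
and both bounds are tight on every regular graph. Started from equal scores, the basic sampler is within $\epsilon$ of the posterior after $O(T^{\mathrm{GS}}\log(N/\epsilon))$ iterations, where $N$ is the number of items plus the number of observations.

**Organization of the paper.** Section 2 defines the models and algorithms. Section 3 presents the Poincaré inequality and the results for the basic sampler. Section 4 treats the rescaled sampler. Section 5 discusses consequences and limitations, and Section 6 contains the proofs.

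## 2. Problem formulation

There are $n\ge2$ items with scores $\theta_i=e^{w_i}$. An observation is a choice of one item from a comparison set $S$ of at least two items. Item $i\in S$ is chosen with probability $c_{S,i}\theta_i/\theta(S)$, where $\theta(S)=\sum_{j\in S}c_{S,j}\theta_j$ and the weights $c_{S,j}>0$ are known. Sets with different weights are regarded as distinct. Up to a constant, the log-likelihood is
$$
\ell(w)=\sum_i W_iw_i-\sum_S m_S\log\theta(S),
$$
where $W_i$ is the number of times $i$ is chosen and $m_S\ge1$ is the number of choices from $S$. We assume that every item belongs to some comparison set.

Unit weights give the Bradley–Terry and Luce models. They also give the Plackett–Luce model, in which a ranking is a sequence of choices. The Rao–Kupper model with a known tie parameter is obtained with unequal weights, counting a tie as two choices.

Let $M$ have off-diagonal entries $m_{ij}=\sum_{S\ni i,j}m_S$, and let $d_i=\sum_{j\ne i}m_{ij}$ and $d(M)=\max_i d_i$. The second smallest eigenvalue of the Laplacian $L_M$ is denoted by $a(M)$.

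**Posterior distribution.** The prior makes the $\theta_i$ independent $\mathrm{Gamma}(\alpha,\beta)$ variables, with $\alpha\ge1$. Changing $\beta$ only multiplies all scores by a common factor, in the posterior and in the algorithms below. For sampling we therefore take $\beta=\alpha$. The posterior density of $w$ is then $\pi\propto e^{-V}$, where
$$
V(w)=-\ell(w)+\alpha\sum_i(e^{w_i}-w_i).
$$
Under $\pi$, the total $\Lambda=\sum_i\theta_i$ has law $\mathrm{Gamma}(n\alpha,\alpha)$ and is independent of $\xi=\theta/\Lambda$.

**MAP estimation.** Let $\hat\theta$ be the MAP estimate of $\theta$, normalized so that $\sum_i\hat\theta_i=n$. It solves
$$
W_i-\sum_{S\ni i}m_Sp_{S,i}=(\alpha-1)(\hat\theta_i-1),
\qquad p_{S,i}=\frac{c_{S,i}\hat\theta_i}{\hat\theta(S)}. \tag{2.1}
$$
For $\alpha=1$ it is a maximum likelihood estimate. Our standing condition is the following.

**(A)** Equation (2.1) has a solution such that, for some $B\ge2$, we have $1/B\le\hat\theta_i\le B$ for all $i$, and $p_{S,i}\ge1/B$ for all $i\in S$.

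For unit weights and sets of size at most $k$, the assumption $\|w^*\|_\infty\le\omega$ on the MAP estimate in Vojnovic, Yun and Zhou (2023) implies (A) with $B=ke^{2\omega}$. Condition (A) forces $|S|\le B$.

Throughout, $C$ is a universal constant whose value may change between occurrences. We write $x\lesssim y$ for $x\le B^Cy$, also in the semidefinite order, and we put
$$
\delta=B^C/\sqrt\alpha .
$$

**MM algorithms and Gibbs samplers.** The MM update and the Gibbs update are, respectively,
$$
\theta_i'=\frac{\alpha-1+W_i}{\beta+\sum_{S\ni i}c_{S,i}m_S/\theta(S)}
\qquad\text{and}\qquad
\theta_i'=\frac{\Gamma_i}{\beta+\sum_{S\ni i}c_{S,i}\Gamma_S/\theta(S)}. \tag{2.2}
$$
Here $\Gamma_i\sim\mathrm{Gamma}(\alpha+W_i,1)$ and $\Gamma_S\sim\mathrm{Gamma}(m_S,1)$ are drawn independently at each iteration. The second update is a two-block Gibbs sampler for $(w,z)$, with latent variables $z_S=\Gamma_S/\theta(S)$.

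The *accelerated MM algorithm* rescales $\theta'$ to have total $n(\alpha-1)/\beta$. The *rescaled sampler* rescales $\theta'$ to have an independent $\mathrm{Gamma}(n\alpha,\beta)$ total. Its normalized iterates form a two-block Gibbs sampler for $(\xi,z)$.

**Relaxation times.** The relaxation time of an algorithm with rate $\rho$ is $1/(1-\rho)$. For an MM algorithm, $\rho$ is the spectral radius of the Jacobian at the fixed point. For a sampler, $\rho$ is the $L^2$ norm of the transition operator on mean-zero functions of $w$, or of $\xi$ in the rescaled case. This norm is the squared maximal correlation of the two blocks (Liu, Wong and Kong 1994). Hence
$$
T^{\mathrm{GS}}=\sup_f\frac{\operatorname{Var}f(w)}{\mathbb E\operatorname{Var}(f\mid z)}
=\sup_F\frac{\operatorname{Var}F(z)}{\mathbb E\operatorname{Var}(F\mid w)}, \tag{2.3}
$$
and the same formulas give $T^{\mathrm{GS}}_{\mathrm{Acc}}$ with $\xi$ in place of $w$. Expectations are under the posterior.

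Regard $p_S$ as a vector in $\mathbb R^n$ supported on $S$. For $\gamma>0$, define
$$
L=\sum_Sm_S\big(\operatorname{diag}(p_S)-p_Sp_S^\top\big),\qquad
H_\gamma=L+\gamma\operatorname{diag}(\hat\theta),\qquad
D_\gamma=H_\gamma+\sum_Sm_Sp_Sp_S^\top .
$$
The matrix $L$ is a graph Laplacian, $D_\gamma$ is diagonal, and $H_\alpha=\nabla^2V(\log\hat\theta)$. With $\|v\|_A^2=v^\top Av$, put
$$
\tau(\gamma)=\max_{v\ne0}\frac{\|v\|^2_{D_\gamma}}{\|v\|^2_{H_\gamma}},
\qquad
\tau_{\mathrm{Acc}}(\gamma)=\max_{v\ne0}\frac{\min_{c\in\mathbb R}\|v-c\mathbf 1\|^2_{D_\gamma}}{\|v\|^2_{H_\gamma}}.
$$
The next lemma is the usual linearization of an EM algorithm.

**Lemma 2.1.** *Both $\tau(\gamma)$ and $\tau_{\mathrm{Acc}}(\gamma)$ are at least $1$. For $\alpha>1$, we have $T^{\mathrm{MM}}=\tau(\alpha-1)$ and $T^{\mathrm{MM}}_{\mathrm{Acc}}=\tau_{\mathrm{Acc}}(\alpha-1)$.*

## 3. Convergence rates

### 3.1. A general inequality for the posterior

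An optimization algorithm can be analyzed in a box around the mode, where $V$ is strongly convex. A sampler does not stay in such a box. If $\alpha$ and the degrees are bounded, then $\min_i\theta_i$ tends to zero in posterior probability as $n$ grows. Our first theorem shows that the curvature at the mode nevertheless governs all posterior fluctuations.

**Theorem 3.1 (Poincaré inequality).** *Assume (A) and $\alpha\ge1$. Every smooth $f\in L^2(\pi)$ satisfies*
$$
\operatorname{Var}f\le(1+\delta)\,\mathbb E\big[\nabla f^\top H_\alpha^{-1}\nabla f\big].
$$
*Moreover,*
$$
(1+\delta)^{-1}H_\alpha^{-1}\preceq\operatorname{Cov}(w)\preceq(1+\delta)H_\alpha^{-1}.
$$

Under (A), $H_\alpha$ is within a factor $B^C$ of $L_M+\alpha I$. The posterior variance of $w_i-w_j$ is therefore of the order of the effective resistance between $i$ and $j$, in the comparison graph with every item joined to an extra vertex by conductance $\alpha$.

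### 3.2. The rate of the Gibbs sampler

**Theorem 3.2 (Gibbs sampler).** *Assume (A) and $\alpha\ge1$. Then*
$$
(1+\delta)^{-1}\tau(\alpha)\le T^{\mathrm{GS}}\le(1+\delta)\,\tau(\alpha).
$$

**Corollary 3.1.** *Assume (A). For $\alpha\ge2$,*
$$
(1+\delta)^{-1}\le T^{\mathrm{GS}}/T^{\mathrm{MM}}\le1+\delta .
$$
*For $\alpha\ge1$, with $\bar d=n^{-1}\sum_id_i$,*
$$
1+\bar d/\alpha\lesssim T^{\mathrm{GS}}\lesssim1+d(M)/\alpha .
$$

As $\alpha\downarrow1$, the time $T^{\mathrm{MM}}\gtrsim\bar d/(\alpha-1)$ diverges. This is the slow convergence found by Vojnovic, Yun and Zhou. The corollary shows that it does not affect the sampler.

### 3.3. Convergence from a fixed initial point

A spectral gap bounds the mixing time up to the logarithm of an initial $\chi^2$-divergence, and this logarithm is typically of order $n$. The structure of (2.2) lets us avoid that loss.

**Theorem 3.3 (Mixing time).** *Assume (A) and $\alpha\ge1$. Let $N=n+\sum_Sm_S$ and $0<\epsilon<1$. For every initial point $w^{(0)}$, the law of the Gibbs iterate $w^{(t)}$ is within $\epsilon$ of $\pi$ in total variation whenever*
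$$
t\ge T^{\mathrm{GS}}\Big(\|w^{(0)}\|_\infty+C\log\frac{BN}{\epsilon}\Big).
$$

### 3.4. The role of condition (A)

Condition (A) can be checked on a given dataset by running the MM algorithm. The next lemma gives three cases in which it holds in advance.

**Lemma 3.1.** *Let $\alpha>1$.*

1. *If a maximum likelihood estimate exists and the ratio of any two of its scores is at most $R$, then $1/R\le\hat\theta_i\le R$.*
2. *If $\alpha\ge2d(M)+1$, then $1/2\le\hat\theta_i\le3/2$, whatever the outcomes.*
3. *Suppose that paired comparisons on an arbitrary fixed graph are drawn independently from the Bradley–Terry model with parameter $w^\circ$, where $\|w^\circ\|_\infty\le\omega$. There is a constant $C_\omega$ such that, if $\alpha\ge1+C_\omega\log^2n$, then $\|\log\hat\theta\|_\infty\le2\omega+2$ with probability at least $1-1/n$.*

In the third case, the ratio of the two relaxation times is $1+O(1/\log n)$ on every comparison graph.

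## 4. Accelerated posterior sampling

The lower bound in Corollary 3.1 comes from the direction $\mathbf 1$, along which the likelihood is constant. Random rescaling removes this direction for the sampler, just as deterministic rescaling does for the MM algorithm.

**Theorem 4.1 (Rescaled sampler).** *Assume (A) and $\alpha\ge1$. Then*
$$
(1+\delta)^{-1}\tau_{\mathrm{Acc}}(\alpha)\le T^{\mathrm{GS}}_{\mathrm{Acc}}\le(1+\delta)\,\tau_{\mathrm{Acc}}(\alpha).
$$

**Corollary 4.1.** *Assume (A). For $\alpha\ge2$,*
$$
(1+\delta)^{-1}\le T^{\mathrm{GS}}_{\mathrm{Acc}}/T^{\mathrm{MM}}_{\mathrm{Acc}}\le1+\delta .
$$
*For $\alpha\ge1$,*
$$
\frac{\min_id_i+\alpha}{a(M)+\alpha}\lesssim T^{\mathrm{GS}}_{\mathrm{Acc}}\lesssim\frac{d(M)+\alpha}{a(M)+\alpha}.
$$

The dependence on $B$ cannot be removed. Section 6.9 gives datasets with three items and $\alpha=2$ for which $T^{\mathrm{MM}}_{\mathrm{Acc}}$ stays bounded while $T^{\mathrm{GS}}_{\mathrm{Acc}}$ diverges.

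## 5. Further discussion

The table lists the orders of the relaxation times for bounded $B$, when each edge of a graph carries $m$ paired comparisons.

| Graph | $T^{\mathrm{GS}}$ | $T^{\mathrm{GS}}_{\mathrm{Acc}}$ |
|---|---|---|
| complete | $1+mn/\alpha$ | $1$ |
| regular expander of bounded degree | $1+m/\alpha$ | $1$ |
| cycle | $1+m/\alpha$ | $(m+\alpha)/(m/n^2+\alpha)$ |

More data slow down the basic sampler in all three cases. Rescaling removes this effect on well-connected graphs. On a cycle it helps only when $m$ exceeds $\alpha n^2$. If each item takes part in a bounded number of comparisons, Theorem 3.3 yields an approximate posterior sample with $O(n\log(n/\epsilon))$ arithmetic operations and Gamma draws.

We have not optimized the power of $B$ or of $\alpha$ in $\delta$. For the rescaled sampler we determine the relaxation time, which controls the variance of Monte Carlo averages, but we do not prove an analogue of Theorem 3.3. We also leave open how large $B$ is for random outcomes on a general graph when $\alpha$ is fixed.

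## 6. Proofs and Additional Results

### 6.1. Notation and two preliminary lemmas

Write $H=H_\alpha$ and $D=D_\alpha$. Products and powers of vectors are taken coordinatewise. Since $\alpha\ge1$, a product of boundedly many factors $1+\delta$ is again of this form. Put
$$
r_i=\theta_i/\hat\theta_i,\qquad \bar r_S=\sum_ip_{S,i}r_i,\qquad q_{S,i}=p_{S,i}r_i/\bar r_S .
$$
Thus $q_S$ is the vector of choice probabilities at $w$. By (2.1),
$$
\partial_iV=\sum_{S\ni i}m_Sp_{S,i}\Big(\frac{r_i}{\bar r_S}-1\Big)+\alpha\hat\theta_ir_i-(\alpha-1)\hat\theta_i-1 . \tag{6.1}
$$
Comparing both $q_S$ and $p_S$ with $p_Sr$ gives
$$
\|q_S-p_S\|_1\le|\bar r_S-1|+\sum_ip_{S,i}|r_i-1|\le2\sum_ip_{S,i}|r_i-1|. \tag{6.2}
$$

For a locally Lipschitz vector field $X$, let $\nabla^*X=X\cdot\nabla V-\operatorname{div}X$. Then $\mathbb E[f\,\nabla^*X]=\mathbb E[\nabla f\cdot X]$ for smooth $f$, whenever $f$ or $X$ has compact support. For $\phi\in C_c^\infty(\mathbb R^n)$, put
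$$
\mathcal E(\phi)=\mathbb E\|\nabla\phi\|^2_{H^{-1}},\qquad \|\phi\|_*^2=\mathbb E\phi^2+\mathcal E(\phi).
$$
Finally, fix $s=1-1/(2B)\in[3/4,1)$.

The first lemma concerns one comparison set. We drop the subscript $S$, and write $\langle\cdot\rangle$ and $\operatorname{cov}$ for the mean and covariance under $p_S$. For a vector $G\ge0$, define the nonnegative quantities
$$
\Delta^+=\frac{\langle G(r-\bar r)^2\rangle}{\bar r},\qquad
\Delta^-=\langle G\rangle\big(\langle r^{-s}\rangle-\bar r^{-s}\big),
$$
$$
R(F)=\sum_{i<j}p_ip_jG_iG_j(F_i-F_j)^2=\langle G\rangle\min_c\langle G(F-c)^2\rangle .
$$

**Lemma 6.1.** *For all $r>0$ and $G\ge0$:*

(a) $\langle Gr(r/\bar r-1)\rangle=\operatorname{cov}(G,r)+\Delta^+$, *and* $R(r)\le4\Delta^+\max_jG_jr_j$.

(b) $\langle Gr^{-s}(1-r/\bar r)\rangle\ge s^{-1}\operatorname{cov}(G,r^{-s})+\Delta^-/2$, *and* $R(r^{-s})\le\Delta^-\max_jG_jr_j^{-s}$.

*Proof.* (a) The identity follows from $r(r-\bar r)/\bar r=(r-\bar r)+(r-\bar r)^2/\bar r$. Let $Z=\max_jG_jr_j$. If $\langle G\rangle\bar r\le2\langle Gr\rangle$, the choice $c=\bar r$ gives $R(r)\le\langle G\rangle\bar r\Delta^+\le2Z\Delta^+$. Otherwise, Cauchy–Schwarz gives
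$$
\langle G\rangle\bar r\Delta^+\ge\big(\langle G\rangle\bar r-\langle Gr\rangle\big)^2\ge\langle G\rangle^2\bar r^2/4 .
$$
The choice $c=0$ then gives $R(r)\le Z\langle G\rangle\bar r\le4Z\Delta^+$.

(b) By homogeneity, assume $\bar r=1$. Let $\Phi(x)=x^{-s}-1+s(x-1)\ge0$, so that $\langle\Phi(r)\rangle=\langle r^{-s}\rangle-1$. We have $x^{1-s}\le1+(1-s)(x-1)$ and $1-s\le p_j/2$. Therefore
$$
(1-s)r_j^{-s}+sr_j^{1-s}\le1+(1-s)\Phi(r_j)\le1+\tfrac12\langle\Phi(r)\rangle .
$$
Equivalently,
$$
s\,r_j^{-s}(1-r_j)\ge r_j^{-s}-\langle r^{-s}\rangle+\tfrac12\big(\langle r^{-s}\rangle-1\big).
$$
Multiplying by $G_j/s$ and averaging proves the first claim. For the second, let $Z=\max_jG_jr_j^{-s}$. Since $\langle r^s\rangle\le1$,
$$
\min_c\langle G(r^{-s}-c)^2\rangle\le Z\min_c\langle r^s(r^{-s}-c)^2\rangle
=Z\Big(\langle r^{-s}\rangle-\frac1{\langle r^s\rangle}\Big)\le Z\big(\langle r^{-s}\rangle-1\big).\qquad\square
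$$

The second lemma is the central estimate. It says that a function with small energy cannot concentrate on configurations in which a given item is far from its MAP score.

**Lemma 6.2.** *Let $\phi\in C_c^\infty(\mathbb R^n)$.*

(a) *For every nonempty set $A$ of at most $B$ items,*
$$
\mathbb E\phi^2\lesssim\mathcal E(\phi)+\mathbb E\big[\phi^2\,\mathbb 1\{B^{-C}\le r_i\le B^C\text{ for all }i\in A\}\big].
$$

(b) *For every item $i$, $\ \mathbb E[\phi^2|r_i-1|]\le\delta\|\phi\|_*^2$.*

(c) *For every item $i$, $\ \mathbb E[r_i+r_i^{-1/2}]\lesssim1$.*

*Proof.* **Step 1: the Green's function.** Let $\kappa=\alpha/(8B)$ and $K=L+\kappa I$, so that $H\preceq8B^2K$. From $\mathbb E[\phi^2\nabla^*X]=2\mathbb E[\phi X\cdot\nabla\phi]$ we obtain, for every locally Lipschitz field $X$,
$$
\mathbb E\big[\phi^2\big(\nabla^*X-\tfrac1{16}\|X\|_K^2\big)\big]\le16\,\mathbb E\|\nabla\phi\|_{K^{-1}}^2\lesssim\mathcal E(\phi). \tag{6.3}
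$$

For a probability vector $\nu$, let $G=K^{-1}\nu$. The matrix $K$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $G\ge0$. Also $\kappa\sum_jG_j=1$. For every vector $F$,
$$
\sum_Sm_S\operatorname{cov}_S(G,F)=G^\top LF=\nu\cdot F-\kappa\,G\cdot F, \tag{6.4}
$$
$$
\|GF\|_K^2=\sum_j\nu_jG_jF_j^2+\sum_Sm_SR_S(F). \tag{6.5}
$$
The second identity follows by summing
$$
(G_iF_i-G_jF_j)^2=(G_i-G_j)(G_iF_i^2-G_jF_j^2)+G_iG_j(F_i-F_j)^2
$$
with weights $m_Sp_{S,i}p_{S,j}$. Write $\mathcal D^\pm=\sum_Sm_S\Delta_S^\pm$.

**Step 2: a scalar function.** Let $\psi(x)=x-1+(x^{-s}-1)/s\ge0$. We claim that
$$
x+x^{-s}\le\psi+3,\qquad (x-x^{-s})^2\le\psi^2+6\psi,\qquad (x-x^{-s})(x-1)\ge\psi/2 . \tag{6.6}
$$
The first inequality is immediate. It shows that $\Psi(y)=\psi(e^y)$ satisfies $\Psi''\le\Psi+3$. Multiplying by $2\Psi'$ and integrating from $0$ gives the second.

For the third, write $\psi(x)=\int_1^x(1-y^{-1-s})\,dy$. If $x\ge1$, this is at most $(x-1)(1-x^{-1-s})\le(x-1)(x-x^{-s})$. If $x\le1$, it is at most
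$$
(1-x^{1+s})\int_x^1y^{-1-s}\,dy=\frac{(x^{-s}-x)(1-x^s)}{s}\le2(x^{-s}-x)(1-x).
$$

**Step 3: the Lyapunov function.** Let $\psi$ now denote the vector with entries $\psi(r_j)$, and define
$$
Z=\sum_jG_j(\psi_j+3),\qquad Y=\nabla Z=G(r-r^{-s}),\qquad Q=\nu\cdot\psi+\mathcal D^++\tfrac12\mathcal D^- .
$$
By (6.1), Lemma 6.1 and (6.4),
$$
\nabla^*Y\ge Q-\kappa\,G\cdot\psi+\sum_jG_jA_j,
$$
where
$$
A_j=(r_j-r_j^{-s})\big(\alpha\hat\theta_jr_j-(\alpha-1)\hat\theta_j-1\big)-r_j-sr_j^{-s}.
$$
Set $\gamma_j=(\alpha-1)\hat\theta_j+1-s\ge4\kappa$ and $t_j=\hat\theta_j-1+s\in[1/(2B),B]$. Expanding gives
$$
A_j=\gamma_j(r_j-r_j^{-s})(r_j-1)+t_j(r_j^2-r_j^{1-s})-(1+s)r_j .
$$
The first term is at least $2\kappa\psi_j$ by (6.6). Since $r_j^{1-s}\le1+r_j$, the remaining terms are at least $-t_j-(t_j+2)^2/(4t_j)\ge-4B$. With $\eta=4B/\kappa=32B^2/\alpha$, we obtain
$$
\nabla^*Y\ge Q+\kappa\,G\cdot\psi-\eta . \tag{6.7}
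$$

By (6.6), $Z$ dominates every $G_jr_j$ and every $G_jr_j^{-s}$. Hence (6.5), (6.6) and Lemma 6.1 give
$$
\|Y\|_K^2\le Z\big(2\nu\cdot\psi+8\mathcal D^++2\mathcal D^-\big)\le8ZQ .
$$
Take $X=Y/Z$, for which $\nabla^*X=\nabla^*Y/Z+|Y|^2/Z^2$. Since $\kappa Z=\kappa\,G\cdot\psi+3\ge3$,
$$
\nabla^*X-\tfrac1{16}\|X\|_K^2\ge\kappa\Big(1+\frac{Q/2-3-\eta}{\kappa Z}\Big)\ge\frac\kappa6\min\{6,\ \nu\cdot\psi-2\eta\}.
$$
Thus (6.3) yields
$$
\mathbb E\big[\phi^2\min\{6,\ \nu\cdot\psi-2\eta\}\big]\lesssim\alpha^{-1}\mathcal E(\phi). \tag{6.8}
$$

For (a), take $\nu$ uniform on $A$. The minimum in (6.8) is at least $6-(6+2\eta)\mathbb 1\{\nu\cdot\psi<6+2\eta\}$. On the indicated event, $r_i+r_i^{-s}\lesssim1$ for all $i\in A$. This proves (a).

For (c), note that $\nabla\ell$ is bounded and that $\pi$ is bounded by a multiple of the prior. Since $s<1\le\alpha$, both $Y$ and $\nabla^*Y$ are integrable, so $\mathbb E\nabla^*Y=0$. Inequality (6.7) with $\nu=e_i$ gives $\mathbb E\psi_i\le\eta$, which proves (c).

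**Step 4: the upper tail.** Let $\nu=e_i$. If $j$ maximizes $G_j$, then $(KG)_j\ge\kappa G_j>0$, so $j=i$. Now redefine
$$
Y=Gr,\qquad Z=\max_jG_jr_j,\qquad Q=r_i+\mathcal D^+ .
$$
Since $G_j\le G_i$, an index $j$ attaining $Z$ has $r_j\ge r_i$. Hence $\sum_jG_jr_j^2\ge Zr_i$. By (6.1), Lemma 6.1(a) and (6.4),
$$
\begin{aligned}
\nabla^*Y&=Q+\sum_jG_jr_j\big(\alpha\hat\theta_jr_j-(\alpha-1)\hat\theta_j-2-\kappa\big)\\
&\ge Q+\kappa\sum_jG_j(8r_j^2-17B^2r_j)\ \ge\ Q+\kappa Zr_i-11B^4 .
\end{aligned}
$$
By (6.5) and Lemma 6.1(a), $\|Y\|_K^2\le4ZQ$.

Let $\chi(w_i)$ vanish for $r_i\le22B^4$, equal $1$ for $r_i\ge r_0:=22eB^4$, and be linear in $w_i$ in between. Take $X=\chi Y/Z$. Almost everywhere we have $Y\cdot\nabla Z\ge0$ and $\chi'Y_i/Z\le1$. Where $\chi>0$, we have $Q/2\ge11B^4$. Therefore
$$
\nabla^*X-\tfrac1{16}\|X\|_K^2\ge\kappa\chi r_i-1 .
$$
By (6.3), $\mathbb E[\phi^2r_i\mathbb 1\{r_i>r_0\}]\lesssim\alpha^{-1}\|\phi\|_*^2$.

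For $x\le r_0$ we have $\psi(x)\ge x-1-\log x\ge(x-1)^2/(2r_0)$, so $(x-1)^2\lesssim\min\{6,\psi(x)\}$. Inequality (6.8) and $\eta\lesssim1/\alpha$ now give
$$
\mathbb E\big[\phi^2(r_i-1)^2\,\mathbb 1\{r_i\le r_0\}\big]\lesssim\alpha^{-1}\|\phi\|_*^2 .
$$
Cauchy–Schwarz and the tail bound prove (b). $\square$

### 6.2. Proof of Theorem 3.1

Write
$$
H=\sum_e\lambda_eb_eb_e^\top,\qquad \nabla^2V(w)=\sum_e\lambda_e\mu_e(w)\,b_eb_e^\top ,
$$
where the terms $e$ are of two kinds:

- For each $S$ and each pair $i<j$ in $S$: $b_e=e_i-e_j$, $\lambda_e=m_Sp_{S,i}p_{S,j}$, $\mu_e=q_{S,i}q_{S,j}/(p_{S,i}p_{S,j})$ and $A_e=S$.
- For each item $i$: $b_e=e_i$, $\lambda_e=\alpha\hat\theta_i$, $\mu_e=r_i$ and $A_e=\{i\}$.

By (A) and (6.2),
$$
|\mu_e-1|\lesssim\sum_{i\in A_e}|r_i-1| . \tag{6.9}
$$

Let $u\in C_c^\infty(\mathbb R^n)$ and $g=H^{-1}\nabla u$, with Jacobian $\nabla g=H^{-1}\nabla^2u$. For a positive semidefinite matrix $A$, define
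$$
[A]=\mathbb E\,g^\top Ag+\mathbb E\operatorname{tr}\big(A\,\nabla g\,H^{-1}\nabla g^\top\big).
$$
This is linear and monotone in $A$, and $[bb^\top]=\|b\cdot g\|_*^2$. With $\phi_e=b_e\cdot g$, we have $[H]=\sum_e\lambda_e\|\phi_e\|_*^2$. Two integrations by parts give Bochner's identity
$$
\mathbb E(\nabla^*g)^2=\mathbb E\operatorname{tr}\big((\nabla g)^2\big)+\mathbb E\,g^\top\nabla^2V\,g
=\sum_e\lambda_e\big(\mathcal E(\phi_e)+\mathbb E[\mu_e\phi_e^2]\big).
$$
The second equality uses $\operatorname{tr}((\nabla g)^2)=\operatorname{tr}(H\nabla g\,H^{-1}\nabla g^\top)$.

We compare the two sums term by term. On the event in Lemma 6.2(a) with $A=A_e$, we have $\mu_e\gtrsim1$. Hence
$$
[H]\lesssim\mathbb E(\nabla^*g)^2 .
$$
By (6.9) and Lemma 6.2(b), we also have
$$
(1-\delta)[H]\le\mathbb E(\nabla^*g)^2 .
$$
Use the second bound if $\delta\le1/2$ and the first otherwise. After enlarging the constant in $\delta$, we obtain $[H]\le(1+\delta)\mathbb E(\nabla^*g)^2$ for every $\alpha\ge1$.

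For a probability density $e^{-V}$ with $V$ smooth and convex, the functions $\nabla^*\nabla u$ with $u\in C_c^\infty$ are dense among the mean-zero functions in $L^2$ (Cordero-Erausquin, Fradelizi and Maurey 2004). By a linear change of variables, the same holds for the functions $\nabla^*g$. Consequently, for smooth $f\in L^2(\pi)$,
$$
\operatorname{Var}f=\sup_u\frac{(\mathbb E[\nabla f\cdot g])^2}{\mathbb E(\nabla^*g)^2}
\le(1+\delta)\sup_u\frac{(\mathbb E[\nabla f\cdot g])^2}{[H]} . \tag{6.10}
$$
Since $[H]\ge\mathbb E\|g\|_H^2$, Cauchy–Schwarz proves the Poincaré inequality. Linear functions $f$ give the upper bound on the covariance.

For the lower bound, integration by parts gives $\operatorname{Cov}(w,\nabla V)=I$ and $\operatorname{Cov}(\nabla V)=\mathbb E\nabla^2V$. Hence $\operatorname{Cov}(w)\succeq(\mathbb E\nabla^2V)^{-1}$. Letting $\phi$ tend to $1$ in Lemma 6.2(b) gives $\mathbb E|r_i-1|\le\delta$. By (6.9), $\mathbb E\nabla^2V\preceq(1+\delta)H$. $\square$

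### 6.3. Proof of Lemma 2.1

Take $\beta=\gamma=\alpha-1$, so that the fixed point is $\hat\theta$. By (2.1), $D_\gamma=\operatorname{diag}(\gamma+W_i)$. In the coordinates $w$, the Jacobian of the MM update is
$$
D_\gamma^{-1}\sum_Sm_Sp_Sp_S^\top=I-D_\gamma^{-1}H_\gamma .
$$
Its eigenvalues are nonnegative, and the largest is $1-1/\tau(\gamma)$.

In the accelerated algorithm $\sum_j\theta_j=n$, so we may replace $\beta$ in (2.2) by $n\gamma/\sum_j\theta_j$. The resulting map is homogeneous, and its Jacobian is $I-D_\gamma^{-1}H'_\gamma$, where
$$
H'_\gamma=H_\gamma-\frac\gamma n\hat\theta\hat\theta^\top,\qquad
\|v\|^2_{H'_\gamma}=\min_c\|v-c\mathbf 1\|^2_{H_\gamma}. \tag{6.11}
$$
On the quotient by $\mathbf 1$, the eigenvalues are nonnegative and the largest is $1-1/\tau_{\mathrm{Acc}}(\gamma)$. Finally, $D_\gamma\succeq H_\gamma$ shows that $\tau(\gamma)\ge1$ and $\tau_{\mathrm{Acc}}(\gamma)\ge1$ for every $\gamma>0$. $\square$

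### 6.4. Proof of Theorem 3.2

Write $\tau=\tau(\alpha)$.

*Upper bound.* Let $F(z)$ be bounded and $h(w)=\mathbb E[F\mid w]$. The derivative of the log-density of $z$ given $w$, in direction $v$, is $\sum_S(m_S-\Gamma_S)\,q_S\cdot v$. It has mean zero and variance $v^\top\mathcal Iv$, where
$$
\mathcal I=\mathcal I(w)=\sum_Sm_Sq_Sq_S^\top .
$$
By Cauchy–Schwarz,
$$
(v\cdot\nabla h)^2\le\operatorname{Var}(F\mid w)\,v^\top\mathcal Iv . \tag{6.12}
$$

We next replace $\mathcal I$ by its value $D-H$ at $\hat\theta$. For every $v$,
$$
(q_S\cdot v)^2\le(p_S\cdot v)^2+2\|q_S-p_S\|_1\sum_{i\in S}v_i^2 .
$$
Also $\sum_{S\ni i}m_S\le BD_{ii}$. Hence (6.2) and Lemma 6.2(b) show that, for $g$ as in Section 6.2 and every fixed matrix $\Pi$,
$$
\mathbb E\|\Pi g\|^2_{\mathcal I}\le\mathbb E\|\Pi g\|^2_{D-H}+\delta\,[\Pi^\top D\Pi]. \tag{6.13}
$$
Take $\Pi=I$. Since $D\preceq\tau H$, the right-hand side is at most $(\tau-1+\delta\tau)[H]$. By (6.10), (6.12) and Cauchy–Schwarz,
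$$
\operatorname{Var}h\le(1+\delta)(\tau-1+\delta\tau)\,\mathbb E\operatorname{Var}(F\mid w).
$$
Now $\operatorname{Var}F=\operatorname{Var}h+\mathbb E\operatorname{Var}(F\mid w)$, so (2.3) gives $T^{\mathrm{GS}}\le(1+\delta)^2\tau$.

*Lower bound.* Let $f=y\cdot w$. Given $z$, the $w_i$ are independent translates of $\log\Gamma_i$. The logarithm of a Gamma variable with shape $x$ has variance at most $1/x+1/x^2$. By (2.1), $D_{ii}=\alpha+W_i-1+\hat\theta_i\le(1+B/\alpha)(\alpha+W_i)$. Together with Theorem 3.1, this gives
$$
\frac{\operatorname{Var}f}{\mathbb E\operatorname{Var}(f\mid z)}\ge(1+\delta)^{-1}\,\frac{y^\top H^{-1}y}{y^\top D^{-1}y}. \tag{6.14}
$$
The maximum of the last ratio is $\tau$, and (2.3) completes the proof. $\square$

### 6.5. Proof of Theorem 3.3

Run a second chain $\tilde w^{(t)}$ from $\tilde w^{(0)}\sim\pi$, using the same Gamma variables. Put $x_i=\theta_i/\tilde\theta_i$. By (2.2), one iteration gives
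$$
\frac1{x_i'}=a_{i,0}+\sum_{S\ni i}\frac{a_{i,S}}{\tilde q_S\cdot x},
$$
where $(a_{i,0},(a_{i,S})_S)$ is the probability vector proportional to $(\alpha,(c_{S,i}\tilde z_S)_S)$. The matrix $J_{ij}=\sum_Sa_{i,S}\tilde q_{S,j}$ is nonnegative and substochastic. It is the Jacobian of this iteration at $\tilde w$.

Jensen's inequality, applied once to $\tilde q_S$ and once to $a_{i,\cdot}$, gives the coordinatewise bounds
$$
1/x'-\mathbf 1\le J(1/x-\mathbf 1),\qquad x'-\mathbf 1\le J(x-\mathbf 1).
$$
Both bounds can be iterated. If $\mathcal J_t$ is the product of the first $t$ Jacobians, then
$$
|w_i^{(t)}-\tilde w_i^{(t)}|\le e^{\|w^{(0)}\|_\infty+\|\tilde w^{(0)}\|_\infty}\,(\mathcal J_t\mathbf 1)_i . \tag{6.15}
$$

The last factor involves only the stationary chain. Let $f_i(w)=\mathbb E[\tilde w_i^{(t)}\mid\tilde w^{(0)}=w]$, which is a Lipschitz function. We have $\mathbf 1\cdot\nabla V=\alpha\Lambda-n\alpha$, with mean zero and variance $n\alpha$. Integration by parts and the definition of $T^{\mathrm{GS}}$ give
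$$
\mathbb E(\mathcal J_t\mathbf 1)_i=\mathbb E[\mathbf 1\cdot\nabla f_i]=\operatorname{Cov}(f_i,\alpha\Lambda)
\le e^{-t/T^{\mathrm{GS}}}\sqrt{n\alpha\operatorname{Var}w_i}\lesssim\sqrt n\,e^{-t/T^{\mathrm{GS}}}.
$$
The last step uses $\operatorname{Var}w_i\lesssim1/\alpha$, from Theorem 3.1.

Lemma 6.2(c) gives $\mathbb E\,e^{\|\tilde w^{(0)}\|_\infty/2}\lesssim n$. Apply Markov's inequality to both random factors in (6.15). With probability at least $1-\epsilon/2$,
$$
\|w^{(t)}-\tilde w^{(t)}\|_\infty\le(Bn/\epsilon)^C\exp\big(\|w^{(0)}\|_\infty-t/T^{\mathrm{GS}}\big).
$$
For $t$ as in the theorem, this is at most $\epsilon/(2\sqrt N)$.

The relative entropy between Gamma laws with shape $m$ and rates in ratio $e^y$ is $m(e^y-1-y)\le my^2$ for $|y|\le1$. On the above event, Pinsker's inequality therefore bounds the total variation distance between the laws of the next latent vectors by $\epsilon/2$. Thus $w^{(t+1)}$ is within $\epsilon$ of $\pi$. The extra iteration is absorbed in $C$, since $T^{\mathrm{GS}}\ge1$. $\square$

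### 6.6. Proof of Theorem 4.1

Write $\tau=\tau_{\mathrm{Acc}}(\alpha)$.

*Lower bound.* If $y\cdot\mathbf 1=0$, then $y\cdot w$ is a function of $\xi$. The claim follows from (6.14), because
$$
\max_{y\perp\mathbf 1}\frac{y^\top H^{-1}y}{y^\top D^{-1}y}
=\max_v\max_{y\perp\mathbf 1}\frac{(y\cdot v)^2}{\|v\|_H^2\|y\|^2_{D^{-1}}}=\tau .
$$

*Upper bound.* Let $F(z)$ be bounded and $h=\mathbb E[F\mid\xi]$, viewed as a function of $w$. Then $\nabla h$ depends only on $\xi$ and is orthogonal to $\mathbf 1$.

For fixed $w$, take independent variables $z'_S\sim\mathrm{Gamma}(m_S,\theta(S))$ and $z'_0\sim\mathrm{Gamma}(n\alpha,\Lambda)$. The vector $(\alpha z'_S/z'_0)_S$ has the law of $z$ given $\xi$. The argument for (6.12), applied to $z'$, gives
$$
(v\cdot\nabla h)^2\le\operatorname{Var}(F\mid\xi)\,\big(v^\top\mathcal Iv+n\alpha(\xi\cdot v)^2\big). \tag{6.16}
$$

Let $\Pi$ be the $D$-orthogonal projection with kernel $\mathbb R\mathbf 1$. For $g$ as in Section 6.2, put $v=\Pi g$ and $\bar v=\mathbb E[v\mid\xi]$. Then $\mathbb E[\nabla h\cdot g]=\mathbb E[\nabla h\cdot\bar v]$. Since $\mathcal I$ depends only on $\xi$, Jensen's inequality gives $\mathbb E\|\bar v\|^2_{\mathcal I}\le\mathbb E\|v\|^2_{\mathcal I}$. Since $\Lambda$ is independent of $\xi$ and $\mathbb E\Lambda^{-1}=\alpha/(n\alpha-1)$, conditional Cauchy–Schwarz gives
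$$
n\alpha\,\mathbb E(\xi\cdot\bar v)^2\le\Big(1+\frac1\alpha\Big)\,\alpha\,\mathbb E\frac{(\theta\cdot v)^2}{\Lambda}.
$$

To replace $\theta$ by $\hat\theta$, write
$$
\frac{(\theta\cdot v)^2}{\Lambda}=\sum_i\theta_iv_i^2-\min_c\sum_i\theta_i(v_i-c)^2 .
$$
Replacing $\theta_i$ by $\min\{\theta_i,\hat\theta_i\}$ can only decrease the minimum, and the new weights have total at most $n$. Hence the minimum is at least
$$
\frac1{2n}\sum_{i,j}\hat\theta_i\hat\theta_j\big(1-|r_i-1|-|r_j-1|\big)(v_i-v_j)^2 .
$$
It follows that
$$
\frac{(\theta\cdot v)^2}{\Lambda}\le\frac{(\hat\theta\cdot v)^2}{n}+\sum_i\hat\theta_i|r_i-1|\Big(v_i^2+\frac1n\sum_j\hat\theta_j(v_i-v_j)^2\Big).
$$
By Lemma 6.2(b), $\alpha$ times the expectation of the last sum is at most $5\delta\alpha\sum_i\hat\theta_i\|v_i\|_*^2\le5\delta[\Pi^\top D\Pi]$.

Let $H'=H'_\alpha$ be as in (6.11). Combining these bounds with (6.13), and enlarging $\delta$, gives
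$$
\mathbb E\big[\|\bar v\|^2_{\mathcal I}+n\alpha(\xi\cdot\bar v)^2\big]
\le(1+\delta)\Big(\mathbb E\|\Pi g\|^2_{D-H'}+\delta[\Pi^\top D\Pi]\Big).
$$
We have $\Pi^\top H'\Pi=H'$ and $\Pi^\top D\Pi\preceq\tau H'\preceq\tau H$. The right-hand side is therefore at most $(1+\delta)(\tau-1+\delta\tau)[H]$. By (6.10) and (6.16),
$$
\operatorname{Var}h\le(1+\delta)^2(\tau-1+\delta\tau)\,\mathbb E\operatorname{Var}(F\mid\xi).
$$
As before, (2.3) gives $T^{\mathrm{GS}}_{\mathrm{Acc}}\le(1+\delta)^3\tau$. $\square$

### 6.7. Proof of Corollaries 3.1 and 4.1

We have $H_{\alpha-1}\preceq H_\alpha\preceq\frac{\alpha}{\alpha-1}H_{\alpha-1}$, and likewise for $D$. For $\alpha\ge2$, changing the argument of $\tau$ or $\tau_{\mathrm{Acc}}$ from $\alpha$ to $\alpha-1$ therefore changes its value by a factor of at most $1+2/\alpha$. Lemma 2.1 gives the first claims.

By (A), $H_\alpha$ and $D_\alpha$ are within factors $B^C$ of $L_M+\alpha I$ and $\operatorname{diag}(d_i+\alpha)$. The upper bound on $\tau(\alpha)$ is then immediate, and $v=\mathbf 1$ gives the lower bound. For $\tau_{\mathrm{Acc}}(\alpha)$, taking $c$ to be the average of $v$ gives the upper bound. An eigenvector of $L_M$ with eigenvalue $a(M)$, orthogonal to $\mathbf 1$, gives the lower bound. $\square$

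### 6.8. Proof of Lemma 3.1

(1) Let $i$ maximize $\hat\theta_i/\theta_i^{\mathrm{ML}}$. Each $p_{S,i}$ is at least the corresponding probability under $\theta^{\mathrm{ML}}$, so (2.1) gives $\hat\theta_i\le1$. Hence $\hat\theta_j\le\theta_j^{\mathrm{ML}}/\theta_i^{\mathrm{ML}}\le R$ for all $j$. The lower bound is symmetric.

(2) The left-hand side of (2.1) has absolute value at most $d(M)$.

(3) Let $\zeta=W-\mathbb EW$, where the expectation is over the outcomes. For fixed $v$, Hoeffding's lemma shows that $\zeta\cdot v$ is sub-Gaussian with variance proxy $\|v\|_{L_M}^2/4$. For each set of $j$ items, take a $1/2$-net of size $5^j$ for the vectors supported on it with $\|v\|_{L_M}=1$. A union bound shows that, with probability at least $1-1/n$,
$$
|\zeta\cdot v|\le C\sqrt{|\operatorname{supp}v|\log n}\;\|v\|_{L_M}\qquad\text{for all }v .
$$

Let $\hat w=\log\hat\theta$ and $y=\hat w-w^\circ$, and let $\sigma$ be the logistic function. By (2.1),
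$$
\zeta\cdot v=\sum_{i<j}m_{ij}\big(\sigma(\hat w_i-\hat w_j)-\sigma(w_i^\circ-w_j^\circ)\big)(v_i-v_j)+(\alpha-1)\sum_i(\hat\theta_i-1)v_i .
$$
Take $v=\min\{(y-t)_+,h\}$, with $t\ge\omega+1$ and $h=1/\lceil\log_2(2n)\rceil$. Let $n(t)=|\{i:y_i>t\}|$. The difference $v_i-v_j$ is zero or has the sign of $y_i-y_j$, and its absolute value is at most $\min\{1,|y_i-y_j|\}$. On the support of $v$ we have $\hat\theta_i-1\ge1/2$. Thus
$$
\sigma'(2\omega+1)\|v\|_{L_M}^2+\tfrac12(\alpha-1)h\,n(t+h)\le C\sqrt{n(t)\log n}\;\|v\|_{L_M}.
$$
Maximizing over $\|v\|_{L_M}$ shows that $n(t+h)\le n(t)/2$ if $C_\omega$ is large enough. Hence $n(\omega+2)=0$. The same argument applies to $-y$, using $1-\hat\theta_i\ge1/2$ on the relevant support. So $\|y\|_\infty\le\omega+2$. $\square$

### 6.9. An example with unbounded $B$

Let $n=3$ and $\alpha=2$. Item 1 beats item 2 in $m$ games, and item 2 beats item 3 in two games. Put $p_2=\hat\theta_2/(\hat\theta_1+\hat\theta_2)$ and $p_3=\hat\theta_3/(\hat\theta_2+\hat\theta_3)$. Equation (2.1) gives
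$$
2p_3=1-\hat\theta_3,\qquad mp_2=2-\hat\theta_2-\hat\theta_3 .
$$
As $m\to\infty$, we have $\hat\theta_3\le\hat\theta_2\to0$, so the two edge weights of $L$ tend to $2$ and $1/2$. The entries of $D_1$ at items 2 and 3 are $3$ and $1$. Taking $c=v_1$ in the definition of $\tau_{\mathrm{Acc}}(1)$ shows that $T^{\mathrm{MM}}_{\mathrm{Acc}}=O(1)$.

The posterior density of $x=w_2-w_1$ and $y=w_3-w_1$ is proportional to
$$
e^{4x}(1+e^x)^{-m}\cdot(1+e^{x-y})^{-2}(1+e^x+e^y)^{-6}.
$$
Under it, $x/\log m\to-1$ in probability. For $x<0$, the product of the last two factors is at most $1$, and is bounded below by a positive constant for $y\in[x,0]$. The conditional density of $y$ is therefore $O(1/|x|)$, so $\operatorname{Var}y=\Omega(\log^2m)$. Since $\operatorname{Var}(y\mid z)\le2$, formula (2.3) gives $T^{\mathrm{GS}}_{\mathrm{Acc}}=\Omega(\log^2m)$.
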